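# Indecomposable Uniformly Convex and Uniformly Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — Sur un espace de Banach de dimension au moins deux, toute fonction continue fortement convexe est somme non triviale de deux fonctions convexes. Si le gage ρ est négligeable devant r² en 0, la plupart des fonctions ρ-convexes bornées sur les bornés sont au contraire indécomposables. Nous traitons aussi les fonctions uniformément lisses et, en dimension au moins trois, les normes.

ABSTRACT. — On a Banach space of dimension at least two, every continuous strongly convex function is a nontrivial sum of two convex functions. We show that if the gage ρ is o(r²) at 0, then most ρ-convex functions which are bounded on bounded sets are indecomposable. The same holds for convex functions admitting a given nontrivial modulus of uniform smoothness. The construction is explicit. In dimension at least three it also yields indecomposable norms close to any equivalent norm.

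KEY-WORDS : Uniform convexity, uniform smoothness, gage, conjugate function, extreme ray, Minkowski summand.

AMS Classification : 52A41, 46B20, 52A20.

## 1. Introduction

Strong convexity is usually handled by subtracting a square: on a Hilbert space, $f$ is strongly convex exactly when $f-c|\cdot|^2$ is convex for some $c>0$. Uniform convexity with an arbitrary gage ([13], [14]) has many characterizations too. Azé and Penot [2] prove the equivalence of four of them and of their duals, but they use a splitting only for the quadratic gage, in connection with their Corollary 2.9. One may therefore ask whether uniform convexity, or uniform smoothness, or both together, force a function to split in any way at all.

Call a nonaffine continuous convex function $f$ *indecomposable* if, whenever $f=u+v$ with $u,v$ continuous and convex, $u$ is a multiple of $f$ up to an affine function. On the line the only such functions are the piecewise affine ones with a single kink. The purpose of this paper is to prove the following facts in Banach spaces of dimension at least two, separable or not. Functions are assumed bounded on bounded sets, and "most" refers to Baire category.

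1. If the gage $\rho$ is $o(r^2)$ at $0$, most $\rho$-convex functions are indecomposable. Otherwise none is.
2. If $\sigma$ is the modulus of some nonaffine uniformly smooth convex function, most $\sigma$-smooth convex functions are indecomposable.
3. On a Hilbert space, an indecomposable uniformly convex function may have a Lipschitz gradient, but it is of class $C^2$ on no open set. The square of the norm is the sum of two such functions.
4. In dimension at least three, every equivalent norm is a limit of indecomposable ones. Smoothness of power type $p\le2$ and convexity of power type $q>2$ can be retained.

The closest earlier results we know are finite dimensional and give no control of the moduli. Johansen [8], in the plane, and Bronshtein [5], in higher dimensions, proved by polyhedral approximation that indecomposable functions are dense. Similarly, simplicial polytopes of dimension at least three are indecomposable (see [12]), and it follows that most convex bodies in these dimensions are smooth, strictly convex and indecomposable [11, Section 3.2]. That argument provides neither a modulus nor an example; we give an explicit example in Section 5. Typical and extreme members of a class with a curvature bound, the bodies of constant width, are studied in [3] and [7]. Extremality in such a class only excludes decompositions inside the class.

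Polyhedral approximation is not available once a modulus is prescribed. We use instead points where one second directional derivative vanishes. Lemma 3.1 shows that a layer of such points constrains every summand. Three families of layers then play the part of the triangles in the classical argument for polytopes, and a fourth, radial, family carries the conclusion from a plane to the whole space. The layers are produced by the exchange of growth and flatness under conjugation, an idea taken from Asplund [1] and [2, Proposition 3.2].

The results are gathered in a table in the last section.

## 2. Gages, Moduli and Summands

Throughout, $X$ is a real Banach space with $\dim X\ge2$, $Y=X^*$, and both norms are written $|\cdot|$. Conjugates of functions on $Y$ are taken on $X$. Affine functions are understood to be continuous, and the symbol $o$ refers to behaviour at $0$.

As in [2], $A$ is the set of $\alpha:\mathbb R_+\to[0,+\infty]$ with $\alpha(0)=0$. We put $\alpha^*(s)=\sup_{r\ge0}(rs-\alpha(r))$ and $\hat\alpha(r)=\alpha(r)/r$, with $\hat\alpha(0)=0$. Given $\rho,\sigma\in A$, a convex function $f$ is *$\rho$-convex* if

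$$(1-t)f(x_0)+tf(x_1)-f((1-t)x_0+tx_1)\ \ge\ t(1-t)\rho(|x_1-x_0|)$$

for $x_0,x_1\in\operatorname{dom}f$ and $t\in\,]0,1[$. A finite convex function is *$\sigma$-smooth* if the reverse inequality holds with $\sigma$ in place of $\rho$. A *gage* is a nondecreasing $\rho\in A$ vanishing only at $0$. A *hypermodulus* is a nondecreasing $\sigma\in A$ with $\sigma(r)=o(r)$. Uniform convexity and uniform smoothness correspond to these two choices. We use two known facts.

**(F1)** ([2, Proposition 2.6]) The conjugate of a $\sigma$-smooth function is $\sigma^*$-convex, and the conjugate of a $\rho$-convex function is $\rho^*$-smooth. This holds from $X$ to $Y$ and from $Y$ to $X$.

**(F2)** ([13]; [2, Lemma 2.5, Corollary 2.7]) For a continuous convex $f$, let $\rho_f$ be the largest admissible $\rho$ and $\sigma_f$ the least admissible $\sigma$. Then $\rho_f(r)/r^2$ is nondecreasing, $\sigma_f$ is convex, and $\sigma_f(r)/r^2$ is nonincreasing.

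Letting $t\to0$ in the definition shows that a $\rho$-convex function satisfies

$$f(x')\ge f(x)+\langle x'-x,y\rangle+\rho(|x'-x|)\qquad(y\in\partial f(x)).\tag{2.1}$$

DEFINITION 1. — *A gage $\rho$ is regular if it is finite and $\rho(r)/r^2$ is nondecreasing. A hypermodulus $\sigma$ is regular if it is finite, convex, not identically zero, and $\sigma(r)/r^2$ is nonincreasing.*

Regularity is a harmless assumption. If some continuous function is $\rho$-convex for a gage $\rho$, then by (F2) the gage $r^2\sup_{0<s\le r}\rho(s)/s^2$ is regular and defines the same class. It is $o(r^2)$ if and only if $\rho$ is. Likewise $\sigma_f$ is regular for every nonaffine uniformly smooth $f$.

If $\omega$ is a regular hypermodulus, then $\omega(r)\ge\omega(1)\min(r,r^2)$ with $\omega(1)>0$. Moreover $\hat\omega$ is continuous, nondecreasing and subadditive, and $\hat\omega(Lr)\le L\hat\omega(r)$ for $L\ge1$.

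LEMMA 2.1

(a) *If $\rho$ is a regular gage, then $\rho^*$ is a regular hypermodulus and $\rho^{**}(r)\ge\rho(r/2)$. If also $\rho(r)=o(r^2)$, then $\rho^*(s)/s^2\to\infty$ as $s\to0$.*

(b) *If $\gamma\in A$ is convex and $\gamma(r)/r^2\to\infty$ as $r\to0$, then $\gamma^*(s)=o(s^2)$.*

(c) *Let $\omega$ be a regular hypermodulus and $g$ a continuous convex function. If $g$ is $\omega$-smooth, then $g'$ exists and has modulus of continuity $2\hat\omega$. If $g'$ has modulus of continuity $C\hat\omega$, then $g$ is $C\omega$-smooth.*

*Proof.* — (a) The function $\rho^*$ is finite because $\rho(r)\ge\rho(1)r^2$ for $r\ge1$. It is nonzero because $\rho$ is finite, and it is $o(s)$ by [2, Lemma 2.1]. Both assertions on $\rho^*(s)/s^2$ follow from

$$\rho^*(s)/s^2=\sup_{m\ge0}\big(m-\rho(ms)/s^2\big).\tag{2.2}$$

The affine function $s\mapsto\hat\rho(r/2)(s-r/2)$ minorizes $\rho$ and equals $\rho(r/2)$ at $r$.

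(b) Given $m>0$, choose $\delta>0$ with $\gamma(r)\ge mr^2$ on $[0,\delta]$. Then $\gamma(r)\ge m\delta r$ for $r\ge\delta$, so $\gamma^*(s)\le s^2/4m$ for $s\le m\delta$.

(c) If $g$ is $\omega$-smooth, the choice $t=1/2$ gives Fréchet differentiability, and $t\to0$ gives $g(z)\le g(y)+\langle g'(y),z-y\rangle+\omega(|z-y|)$. Hence, for $|h|=|y-z|=r$,

$$g(y)-\omega(r)+\langle g'(z),h\rangle\le g(z)+\langle g'(z),y+h-z\rangle\le g(y+h)\le g(y)+\langle g'(y),h\rangle+\omega(r).$$

This proves the first assertion. The second follows from the mean value theorem on the two parts of the segment. □

DEFINITION 2. — *A summand of a continuous convex function $f$ on an open convex set is a continuous convex function $u$ such that $f-u$ is convex. The function $f$ is indecomposable if it is not affine and each summand has the form $\lambda f+\ell$ with $\ell$ affine (necessarily $\lambda\in[0,1]$).*

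A summand is differentiable at a point, along a line or in the sense of Gateaux, whenever $f$ is. There are two simple obstructions to indecomposability.

PROPOSITION 2.2. — *A continuous convex function $f$ on $X$ is not indecomposable in either of the following cases:*

(a) *$f$ is $ar^2$-convex for some $a>0$;*

(b) *$X$ is a Hilbert space, and $f$ is uniformly convex and of class $C^2$ on some nonempty open set.*

*Proof.* — (a) For $|y|=1$ the function $a\langle\cdot,y\rangle^2$ is a summand. It is neither affine nor strictly convex.

(b) We may assume that $f$ is $C^2$ near the closed ball of centre $0$ and radius $r$, with $f(0)=0$ and $f'(0)=0$. By (2.1), for small $\varepsilon>0$ the function $f-\varepsilon|\cdot|^2$ has a positive infimum on the boundary of this ball. By Stegall's principle [10, Section 5], it attains its minimum on the ball after addition of a suitable, arbitrarily small, linear form. The minimizer is then interior, and $f''\ge2\varepsilon I$ there. So $f''\ge\varepsilon I$ on some open ball.

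Let $w\ne0$ be a small multiple of a smooth radial bump supported in that ball. Then $f/2\pm w$ are convex. An equality $f/2+w=\lambda f+\ell$, read outside the support of $w$, would give $\lambda=1/2$ and $\ell=0$, hence $w=0$. □

Let $\mathcal C$ be the set of convex functions on $X$ which are bounded on bounded sets. It is completely metrizable for uniform convergence on bounded sets. Its $\rho$-convex members and its $\sigma$-smooth members form closed subsets $\mathcal R_\rho$ and $\mathcal S_\sigma$. A property holds for *most* members of a closed subset if it holds on a dense $G_\delta$ of that subset.

After subtraction of a supporting affine function at $0$, a summand $u$ of $f$ satisfies

$$0\le u\le f-f(0)-\langle\cdot,y\rangle\quad\text{for some }y\in\partial f(0).\tag{2.3}$$

To see this, add to $u$ a supporting affine function of $f-u$ at $0$. For $f\in\mathcal C$ and $R>0$ put

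$$\Delta_R(f)=\sup_{u\text{ summand of }f}\ \ \inf_{\lambda\in[0,1],\ \ell\text{ affine}}\ \ \sup_{|x|\le R}|u-\lambda f-\ell|(x).$$

Let $\mathcal I$ be the set of nonaffine $f\in\mathcal C$ such that $\Delta_R(f_n)\to0$ for every $R$ whenever $f_n\to f$ in $\mathcal C$. It is invariant under translations and dilations of the variable and under addition of affine functions.

LEMMA 2.3. — *The set $\mathcal I$ is a $G_\delta$ in $\mathcal C$ and its members are indecomposable.*

*Proof.* — It is the intersection of the open set of nonaffine functions with the interiors of the sets $\{\Delta_m<1/m\}$, $m=1,2,\dots$ If $f\in\mathcal I$, then $\Delta_R(f)=0$. So for each summand $u$ there is $\lambda_R$ such that $u-\lambda_Rf$ is affine on the ball of radius $R$. Since $f$ is not affine, $\lambda_R$ is constant for large $R$. □

## 3. Flat Points and Rigidity of Summands

In this section we give sufficient conditions for indecomposability. In the first two lemmas, $F$ is a continuous convex function on an open convex subset $\Omega$ of a Banach space, $U$ is a summand of $F$, and $\partial_e$ is the derivative along a vector $e\neq0$.

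DEFINITION 3. — *A point $z$ is flat for $F$ along $e$, with slope $c$, if $F(z+se)=F(z)+cs+o(s^2)$.*

Such a point is also flat for $U$, because

$$0\le U(z+se)-U(z)-s\,\partial_eU(z)\le F(z+se)-F(z)-cs.$$

The next lemma is the main tool. It requires neither continuity of the family of points nor uniformity of the remainders.

LEMMA 3.1. — *Let $z_t\in\Omega\cap(z+tv+\mathbb Re)$, $t\in[0,1]$, be flat for $F$ along $e$, all with the same slope $c$. Then $a(t)=\partial_eU(z_t)$ does not depend on $t$.*

*Proof.* — Choose $p_t\in\partial U(z_t)$ and $y_t\in p_t+\partial(F-U)(z_t)$. Then $\langle e,p_t\rangle=a(t)$ and $\langle e,y_t\rangle=c$. Put $m(t)=\langle v,y_t\rangle$. Monotonicity of $\partial U$ and of $\partial(F-U)$ gives

$$0\le\langle z_t-z_{t'},p_t-p_{t'}\rangle\le\langle z_t-z_{t'},y_t-y_{t'}\rangle=(t-t')(m(t)-m(t')).$$

Thus $m$ is nondecreasing. Set $\mu(t)=t+m(t)$, fix $t$, and for $t'\ne t$ put

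$$\delta=\big((t-t')(\mu(t)-\mu(t'))\big)^{1/2}.$$

We have $0<\delta\le|\mu(t)-\mu(t')|$, and $\delta\to0$ as $t'\to t$ because $\mu$ is bounded. The subgradient inequalities at $z_{t'}$ and then at $z_t$ yield, for small $s$,

$$U(z_t+se)\ge U(z_{t'})+\langle z_t-z_{t'},p_{t'}\rangle+s\,a(t')\ge U(z_t)-\delta^2+s\,a(t').$$

Since $z_t$ is flat for $U$, it follows that $s(a(t')-a(t))\le\delta^2+o(s^2)$, with a remainder independent of $t'$. Given $\varepsilon>0$, take $s=\pm\delta/\varepsilon$. For all $t'$ in some neighbourhood of $t$ we obtain

$$|a(t')-a(t)|\le2\varepsilon\delta\le2\varepsilon|\mu(t')-\mu(t)|.$$

By Cousin's lemma, any compact subinterval $[t_0,t_1]$ has a tagged partition subordinate to these neighbourhoods. Summing over it gives $|a(t_1)-a(t_0)|\le2\varepsilon(\mu(1)-\mu(0))$. Now let $\varepsilon\to0$. □

For a convex function $k$ on an open interval, let $J(k)$ be the open interval whose ends are the infimum and the supremum of its slopes.

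DEFINITION 4. — *Given a dense set $D\subset\mathbb R$, the function $k$ is $D$-terraced if it has a flat point with slope $c$ for each $c\in D\cap J(k)$.*

A terraced function is differentiable, since a kink would exclude an interval of values of the derivative.

LEMMA 3.2. — *Suppose that the functions $s\mapsto F(z+tv+se)$, $t\in[0,1]$, are $D$-terraced and have the same nonempty interval of slopes $J$. Then there is a unique continuous $\alpha:\bar J\to\mathbb R$ such that $\partial_eU=\alpha(\partial_eF)$ on all these lines, and $\alpha$ is Lipschitz.*

*Proof.* — On each line, $\partial_eU$ and $\partial_eF-\partial_eU$ are nondecreasing. Hence $\partial_eU=\alpha_t(\partial_eF)$ there, for a unique continuous $\alpha_t$ on $\bar J$, which is $1$-Lipschitz. By Lemma 3.1 the functions $\alpha_t$ agree on the dense set $D\cap J$. □

From now on $e_1,e_2\in X$ are linearly independent, $e_3=e_1+e_2$, and $|e_1|+|e_2|+|e_3|\le1$. We denote by $E$ their span and by $P$ a continuous projection onto $E$. The letters $D_i$ denote dense subsets of $\mathbb R$.

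PROPOSITION 3.3. — *Let $f$ be continuous and convex on $X$, and affine on no line of $E$ through $0$. Suppose that, for $i=1,2,3$, all the functions $s\mapsto f(x+se_i)$ are $D_i$-terraced. Then each summand has the form $u=\lambda f+\ell+w$, where $\ell$ is affine and $w$ vanishes on $E$ and is invariant under translations by $E$.*

*If $\dim X\ge3$, it suffices that $f$ be terraced on those of the above lines which avoid $0$.*

*Proof.* — Let $f^\infty$ be the recession function of $f$. By assumption $f^\infty(e)+f^\infty(-e)>0$ for $e\in E\setminus\{0\}$. All lines directed by $e_i$ have the same interval of slopes $J_i=\,]-f^\infty(-e_i),f^\infty(e_i)[$. By Lemma 3.2, $\partial_{e_i}u=\alpha_i(\partial_{e_i}f)$ with a single Lipschitz function $\alpha_i$. Under the weaker hypothesis this remains true off $\mathbb Re_i$, because $(X/\mathbb Re_i)\setminus\{0\}$ is polygonally connected.

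Consider a plane $x+E$, with $x\notin E$ under the weaker hypothesis. The restrictions of $f$ and $u$ to it are convex and have partial derivatives everywhere, so they are differentiable. The range of $(\partial_{e_1}f,\partial_{e_2}f)$ on this plane contains the interior $O$ of the domain of the conjugate of the restriction of $f$. That domain has support function $f^\infty|_E$. Hence $O$ is a nonempty open convex set with coordinate projections $J_1$ and $J_2$. Since $e_3=e_1+e_2$,

$$\alpha_3(a+b)=\alpha_1(a)+\alpha_2(b)\qquad((a,b)\in O).$$

Therefore $\alpha_1'(a)=\alpha_2'(b)$ almost everywhere on $O$. This common value is constant on each rectangle in $O$, hence equal to a constant $\lambda$ on $O$. Thus $\alpha_i(a)=\lambda a+k_i$ on $\bar J_i$ for $i=1,2$.

Choose $\ell$ affine with $\partial_{e_i}\ell=k_i$ and $\ell(0)=u(0)-\lambda f(0)$. Then $w=u-\lambda f-\ell$ is constant on each plane considered, and by continuity on every plane parallel to $E$. □

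To eliminate $w$ we use the homogenization

$$F(x,t)=tf(x/t)\qquad(x\in X,\ t>0).$$

It is convex, and its subgradients at $(x,t)$ are the pairs $(y,-f^*(y))$ with $y\in\partial f(x/t)$. We identify $e_i$ with $(e_i,0)$ and put $e_0=(0,1)$.

THEOREM 3.4. — *Let $f$ be continuous and convex on $X$ and Gateaux differentiable at $0$. Suppose that*

(i) *for $i=1,2,3$, all the functions $s\mapsto f(x+se_i)$ are $D_i$-terraced;*

(ii) *whenever $Px\ne0$, the function $F(x,\cdot)$ is $D_0$-terraced and its slopes are unbounded below.*

*Then $f$ is indecomposable.*

*Proof.* — By (ii), $f$ is affine on no line of $E$ through $0$. Let $u$ be a summand. By Proposition 3.3 we may assume, after subtracting an affine function, that $w=u-\lambda f$ vanishes on $E$. The function $U(x,t)=tu(x/t)$ is a summand of $F$.

Let $Px\ne0$. Every point $x'$ of the segment $[Px,x]$ has $Px'\ne0$. Since $F(x',t)/t\to f(0)$ as $t\to\infty$, the interval of slopes of $F(x',\cdot)$ is $]-\infty,f(0)[$. Apply Lemma 3.2 along $e_0$ above this segment. Above $Px$ we have $U=\lambda F$, so $\alpha(c)=\lambda c$. Consequently $(U-\lambda F)(x,t)=tw(x/t)$ does not depend on $t$.

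Letting $t\to\infty$ gives $w(x)=\langle x,w'(0)\rangle$. As $\{Px\ne0\}$ is dense, $w$ is linear. □

Uniform versions of these hypotheses give membership in $\mathcal I$.

PROPOSITION 3.5. — *A function $f\in\mathcal C$ belongs to $\mathcal I$ if it has the following properties.*

(T1) *$f(0)=0$ and $f(x)=o(|x|)$.*

(T2) *$f^*(y)\to\infty$ when $y\in\partial f(x)$ and $|Px|\to\infty$.*

(T3) *For $i=0,1,2,3$ and $c\in D_i$ there is a nondecreasing $\eta\in A$, with $\eta(s)=o(s^2)$, such that*

$$F(z+se_i)\le F(z)+cs+\eta(|s|)\qquad(|s|<1)$$

*whenever $z\in X\times\{1\}$ and some subgradient of $F$ at $z$ takes the value $c$ at $e_i$.*

*Proof.* — Let $(v_n)$ be a bounded sequence in $\ker P$ such that

$$\tilde f(a,r)=\lim_n f(a+rv_n)$$

exists on $E\times\mathbb R$. We first show that $\tilde f$ is indecomposable, by applying Theorem 3.4 with the projection $(a,r)\mapsto(a,0)$. By (T1), $\tilde f(0)=0$ and $\tilde f'(0)=0$.

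Each one-variable function $k$ which occurs in (i) or (ii) for $\tilde f$ is a locally uniform limit of corresponding functions $k_n$ for $f$. Let $c\in D_i\cap J(k)$. For large $n$, the function $k_n(t)-ct$ has a minimizer $t_n$ in a fixed compact subinterval of its domain. By the Hahn–Banach theorem, the slope $c$ at $t_n$ comes from a subgradient of $F$. Hence (T3), together with the homogeneity of $F$ when $i=0$, gives

$$0\le k_n(t_n+s)-k_n(t_n)-cs\le C\eta(C|s|)$$

for $|s|<1/C$, with $C$ independent of $n$. A cluster point of $(t_n)$ is therefore flat for $k$ with slope $c$. In case (ii), (T2) shows that the slopes of $k_n$ at $t$ tend to $-\infty$ as $t\to0$, uniformly in $n$. So Theorem 3.4 applies. Taking $v_n=0$, we see in particular that $f|_E$ is indecomposable.

Now suppose that $f_n\to f$ and $\Delta_R(f_n)>\delta>0$ for all $n$. Choose summands $u_n$ of $f_n$ witnessing this inequality, normalized as in (2.3). They are equi-Lipschitz on bounded sets. Along a subsequence, $u_n|_E$ converges to a summand of $f|_E$ which is nonnegative and vanishes at $0$. By (T1) this summand is $\lambda f|_E$ for some $\lambda\in[0,1]$.

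Choose $|x_n|\le R$ with $|u_n(x_n)-\lambda f_n(x_n)|>\delta$, and put $v_n=x_n-Px_n$. Along a further subsequence, $Px_n\to a_0$, while $f_n(a+rv_n)$ and $u_n(a+rv_n)$ converge locally uniformly on $E\times\mathbb R$. The first limit is a function $\tilde f$ as above. The second is a nonnegative summand $\tilde u$ of $\tilde f$ with $\tilde u(0)=0$, hence a multiple of $\tilde f$. Restricting to $E$ shows that $\tilde u=\lambda\tilde f$. This contradicts $|\tilde u-\lambda\tilde f|(a_0,1)\ge\delta$. □

## 4. Construction by Conjugation

In this section we obtain (T3) by a small change of the conjugate function. Let $\omega$ be a regular hypermodulus with $\omega(s)/s^2\to\infty$ as $s\to0$, for instance $\omega(s)=s^{3/2}$. For $r\in\mathbb R$ and $c\in\mathbb Q$ put

$$\zeta(r)=\int_0^{|r|}\hat\omega(\min(s,1))\,ds,\qquad\zeta_c(r)=\zeta(r-c)-\zeta(-c)-\zeta'(-c)\,r.$$

Then $\zeta(r)/r^2\to\infty$ as $r\to0$. The derivative $\zeta_c'$ is bounded by $2\omega(1)$, has modulus of continuity $2\hat\omega$, and is constant on $[|c|+1,\infty[$.

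Choose weights $\beta_c=\beta_{-c}>0$ with $2\omega(1)\sum_{c\in\mathbb Q}\beta_c(1+c^2)\le1$, and set

$$\varphi=\sum_{c\in\mathbb Q}\beta_c\zeta_c,\qquad\psi(y)=\sum_{i=1}^3\varphi(\langle e_i,y\rangle)\quad(y\in Y).$$

Both functions are even, convex, nonnegative, $1$-Lipschitz, of class $C^1$, and vanish at $0$. Moreover $\psi'(y)\in E$. The excess function $W(r,c)=\varphi(r)-\varphi(c)-\varphi'(c)(r-c)$ is nonnegative and satisfies

$$W(r,c)\ge\beta_c\,\zeta(r-c)\qquad(c\in\mathbb Q).\tag{4.1}$$

PROPOSITION 4.1. — *Let $f\in\mathcal C$ satisfy* (T1) *and* (T2)*, and let $g=f^*$. For $\varepsilon\in\,]0,1]$ define*

$$G=g+\varepsilon\psi,\qquad g_\varepsilon=G+\varepsilon\,\varphi\circ G,\qquad f_\varepsilon=g_\varepsilon^*,$$

*with $g_\varepsilon=+\infty$ outside $\operatorname{dom}g$.*

(a) *$f_\varepsilon\in\mathcal I$, and $f_\varepsilon\to f$ in $\mathcal C$ as $\varepsilon\to0$.*

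(b) *If $f$ is $\sigma$-smooth for some $\sigma\in A$, so is $f_\varepsilon$.*

(c) *Suppose that $f$ is $\rho$-convex for a regular gage $\rho=o(r^2)$, and take $\omega=\rho^*$. Then, for small $\varepsilon$, the function $f_\varepsilon(\cdot/\theta_\varepsilon)$ is $\rho$-convex, where $\theta_\varepsilon\in\,]0,1[$ and $\theta_\varepsilon\to1$.*

*Proof.* — (a) We have $g\ge0=g(0)$. The function $\Phi(r)=r+\varepsilon\varphi(r)$ is convex, with $1\le\Phi'\le2$ on $\mathbb R_+$. So $g_\varepsilon=\Phi\circ G$ is proper, convex and weak\* lower semicontinuous, and $f_\varepsilon^*=g_\varepsilon$. From $g\le g_\varepsilon\le(1+\varepsilon)g+2\varepsilon|\cdot|$ we get $0\le f_\varepsilon\le f$ and

$$f_\varepsilon(x)\ge f(x)-\varepsilon g(y)-2\varepsilon|y|\qquad(y\in\partial f(x)).$$

Since $y$ and $g(y)$ stay bounded when $x$ does, this proves the convergence. The bounds $0\le f_\varepsilon\le f$ give (T1) for $f_\varepsilon$.

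Now let $y\in\partial f_\varepsilon(x)$ and $\tau=\Phi'(G(y))\in[1,2]$. For $y'\in\operatorname{dom}g$ and $t\in\,]0,1[$,

$$t\langle x,y'-y\rangle\le\Phi\big(g(y)+t(g(y')-g(y))+\varepsilon\psi(y+t(y'-y))\big)-\Phi(G(y)).$$

Dividing by $t$ and letting $t\to0$, we find that $x'=x/\tau-\varepsilon\psi'(y)$ is a subgradient of $g$ at $y$. Thus $y\in\partial f(x')$. Since $|Px'|\ge|Px|/2-1$ and $g_\varepsilon(y)\ge g(y)$, the function $f_\varepsilon$ satisfies (T2). The same subgradient gives

$$G(y')-G(y)\ge\tau^{-1}\langle x,y'-y\rangle+\varepsilon\sum_{i=1}^3W(\langle e_i,y'\rangle,\langle e_i,y\rangle).\tag{4.2}$$

We also have $g_\varepsilon(y')-g_\varepsilon(y)=\tau(G(y')-G(y))+\varepsilon W(G(y'),G(y))$. Hence

$$\langle x,y'\rangle-g_\varepsilon(y')\le f_\varepsilon(x)-\varepsilon W(G(y'),G(y))-\varepsilon\sum_{i=1}^3W(\langle e_i,y'\rangle,\langle e_i,y\rangle).\tag{4.3}$$

For $c\in\mathbb Q$ let $\eta_c=(\varepsilon\beta_c\zeta)^*$, which is $o(s^2)$ by Lemma 2.1(b). If $\langle e_i,y\rangle=c$, add $s\langle e_i,y'\rangle$ to (4.3), use (4.1), and take the supremum over $y'$. This gives

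$$f_\varepsilon(x+se_i)\le f_\varepsilon(x)+cs+\eta_c(|s|).$$

If $g_\varepsilon(y)=\Phi(c)$ with $c\ge0$ rational, then $G(y)=c$. Add $-sg_\varepsilon(y')$ instead, and use $|g_\varepsilon(y')-\Phi(c)|\le2|G(y')-c|$. The homogenization $F_\varepsilon$ of $f_\varepsilon$ then satisfies

$$F_\varepsilon(x,1+s)\le f_\varepsilon(x)-\Phi(c)s+\eta_c(2|s|)\qquad(|s|<1).$$

Thus (T3) holds with $D_1=D_2=D_3=\mathbb Q$ and $D_0=-\Phi(\mathbb Q\cap\mathbb R_+)\,\cup\,]0,\infty[$; positive slopes along $e_0$ never occur. Proposition 3.5 gives $f_\varepsilon\in\mathcal I$.

(b) On $\operatorname{dom}g$ we have $g_\varepsilon=g+\varepsilon\xi$, where $\xi=\psi+\varphi\circ G$ is convex. By (F1), $g$ is $\sigma^*$-convex, hence so is $g_\varepsilon$. Then $f_\varepsilon$ is $\sigma^{**}$-smooth, and $\sigma^{**}\le\sigma$.

(c) The choice $\omega=\rho^*$ is allowed by Lemma 2.1(a). Below, $C$ denotes constants independent of $\varepsilon$ and $c$.

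By (2.1), $0\le g\le\omega(|\cdot|)$, so $g$ is continuous. By (F1) and Lemma 2.1(c), $g'$ has modulus $2\hat\omega$. Hence $G'$, like $\psi'$, has modulus $C\hat\omega$. For $|h|=1$ we have $0\le G(y+h)\le G(y)+\langle G'(y),h\rangle+C$, whence $|G'|\le G+C$. It follows that $\min(G,|c|+1)$ is $C(1+|c|)$-Lipschitz, and so $\zeta_c'\circ G$ has modulus $C(1+|c|)\hat\omega$.

If $G(y)\le G(z)$, then

$$|(\zeta_c\circ G)'(z)-(\zeta_c\circ G)'(y)|\le2\omega(1)\,|G'(z)-G'(y)|+|\zeta_c'(G(z))-\zeta_c'(G(y))|\,|G'(y)|.$$

The last term vanishes unless $G(y)\le|c|+1$, and in that case $|G'(y)|\le C(1+|c|)$. So $\zeta_c\circ G$ is $C(1+c^2)\omega$-smooth. Summing with the weights $\beta_c$, we see that $\varepsilon\xi$ is $\delta\omega$-smooth with $\delta=C\varepsilon$.

Assume $\delta\le1$ and put $k=(\varepsilon\xi)^*$. By (F1), $k$ is $(\delta\omega)^*$-convex. Lemma 2.1(a) and the regularity of $\rho$ give

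$$(\delta\omega)^*(r)=\delta\rho^{**}(r/\delta)\ge\delta\rho\Big(\frac r{2\delta}\Big)\ge\rho\Big(\frac r{2\sqrt\delta}\Big).$$

Since $k\ge0=k(0)$, the infimal convolution $f\,\square\,k$ lies between $0$ and $f$, so it is continuous. Its conjugate is $g+\varepsilon\xi$, because $\xi$ is convex and weak\* lower semicontinuous. Therefore $f\,\square\,k=f_\varepsilon$.

Put $\theta_\varepsilon=(1+2\sqrt\delta)^{-1}$. Let $x_j=a_j+b_j$ with $b_j\in\operatorname{dom}k$, $j=0,1$, and let $r=|x_1-x_0|$. Either $|a_1-a_0|\ge\theta_\varepsilon r$ or $|b_1-b_0|\ge2\sqrt\delta\,\theta_\varepsilon r$. In both cases, adding the convexity inequalities for $f$ and $k$ gives

$$f_\varepsilon((1-t)x_0+tx_1)+t(1-t)\rho(\theta_\varepsilon r)\le(1-t)\big(f(a_0)+k(b_0)\big)+t\big(f(a_1)+k(b_1)\big).$$

Taking the infimum over the decompositions shows that $f_\varepsilon$ is $\rho(\theta_\varepsilon\,\cdot)$-convex, which is the assertion. □

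We can now answer the question raised in the introduction.

THEOREM 4.2. — *Let $X$ be a Banach space with $\dim X\ge2$, and let $\rho$ be a regular gage with $\mathcal R_\rho\ne\emptyset$. The following assertions are equivalent:*

(1) *$\rho(r)=o(r^2)$;*

(2) *some member of $\mathcal R_\rho$ is indecomposable;*

(3) *most members of $\mathcal R_\rho$ are indecomposable.*

*Proof.* — Clearly (3) implies (2). If (1) fails, regularity gives $\rho(r)\ge ar^2$ for some $a>0$, and (2) fails by Proposition 2.2(a).

Assume (1) and let $f\in\mathcal R_\rho$. A Banach space carrying a continuous uniformly convex function has an equivalent uniformly convex norm [4], so $X$ is reflexive. On a reflexive space every continuous convex function has a point of Fréchet differentiability [10]. After a translation and subtraction of an affine function, we may thus assume (T1). Taking $x'=0$ in (2.1) gives $f^*(y)\ge\rho(|x|)$ for $y\in\partial f(x)$, which implies (T2).

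By Proposition 4.1, the functions $f_\varepsilon(\cdot/\theta_\varepsilon)$ belong to $\mathcal I\cap\mathcal R_\rho$ and converge to $f$. Lemma 2.3 gives (3). □

For uniform smoothness the quadratic modulus is no exception.

THEOREM 4.3. — *Let $X$ be a Banach space with $\dim X\ge2$, and let $\sigma$ be a regular hypermodulus. Then most members of $\mathcal S_\sigma$ are indecomposable.*

*Proof.* — Let $\|\cdot\|$ be a Euclidean norm on $E$, and put $k(x)=a(\|Px\|-\log(1+\|Px\|))$. This convex function has a bounded Lipschitz derivative. Since $\sigma(r)\ge\sigma(1)\min(r,r^2)$, it is $\sigma$-smooth for small $a>0$. Moreover

$$\langle x,k'(x)\rangle-k(x)\ge a\log(1+\|Px\|)-a.$$

Let $f\in\mathcal S_\sigma$. After subtracting an affine function we have (T1), and then $\langle x,f'(x)\rangle-f(x)\ge0$. So for $t\in\,]0,1[$ the function $(1-t)f+tk$ lies in $\mathcal S_\sigma$ and satisfies (T1) and (T2). By Proposition 4.1(a) and (b), $\mathcal I\cap\mathcal S_\sigma$ is dense in $\mathcal S_\sigma$, and Lemma 2.3 applies. □

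In a Hilbert space the two conditions can be imposed together. We write $Q=\frac12|\cdot|^2$.

THEOREM 4.4. — *Let $X$ be a Hilbert space with $\dim X\ge2$. Let $\rho$ be a regular gage and let $\sigma\in A$. Suppose that $\rho(r)\le ar^2/2$ and $\sigma(r)\ge br^2/2$ for all $r$, where $0<a<b$. Put $\mathcal K=\mathcal R_\rho\cap\mathcal S_\sigma$.*

(a) *If $\rho(r)=o(r^2)$, most $f\in\mathcal K$ are indecomposable.*

(b) *If $\rho$ is convex, $\sigma$ is a regular hypermodulus, and $\sigma(r)/r^2\to\infty$ as $r\to0$, then $f^*$ is indecomposable for most $f\in\mathcal K$.*

*Proof.* — (a) The set $\mathcal K$ contains $aQ$. For $f_0\in\mathcal K$ and $t\in\,]0,1[$, the function $f=(1-t)f_0+taQ$ is $\rho$-convex, and $\sigma_f\le\kappa\sigma$ with $\kappa=1-t+ta/b<1$. Approximate $f$ as in the proof of Theorem 4.2. By Proposition 4.1(b) and (F2), the function $f_\varepsilon(\cdot/\theta_\varepsilon)$ admits the modulus

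$$\sigma_f(\cdot/\theta_\varepsilon)\le\theta_\varepsilon^{-2}\sigma_f\le\theta_\varepsilon^{-2}\kappa\sigma.$$

So it belongs to $\mathcal I\cap\mathcal K$ for small $\varepsilon$. Hence $\mathcal I\cap\mathcal K$ is a dense $G_\delta$ in $\mathcal K$.

(b) The function $\sigma^*$ is a gage by [2, Lemma 2.1], and $\sigma^*(s)\le s^2/2b$. It is regular by (2.2) applied to $\sigma$, and it is $o(s^2)$ by Lemma 2.1(b). Also $\rho^*(s)\ge s^2/2a$. So (a) applies to $\mathcal K'=\mathcal R_{\sigma^*}\cap\mathcal S_{\rho^*}$.

Since $\rho^{**}=\rho$ and $\sigma^{**}=\sigma$, (F1) and (2.1) show that conjugation is a bijection of $\mathcal K$ onto $\mathcal K'$. It is a homeomorphism. Indeed, by (2.1), along a convergent sequence in either set, the suprema defining the conjugates on a given ball can be restricted to a fixed ball. □

When both sets of hypotheses hold, $f$ and $f^*$ are simultaneously indecomposable for most $f\in\mathcal K$.

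COROLLARY 4.5. — *Let $X$ be a Hilbert space with $\dim X\ge2$, and let $\rho=o(r^2)$ be a regular gage with $\rho(r)\le r^2/5$. Then $\frac12|\cdot|^2$ is the sum of two indecomposable $\rho$-convex functions with Lipschitz gradients.*

*Proof.* — Take $\sigma(r)=r^2/2-\rho(r)$, $a=2/5$ and $b=3/5$. Then $\mathcal K$ consists of the $f\in\mathcal C$ such that $f$ and $Q-f$ are $\rho$-convex. So $f\mapsto Q-f$ is a homeomorphism of $\mathcal K$. By Theorem 4.4(a) and Baire's theorem, $f$ and $Q-f$ are both indecomposable for most $f\in\mathcal K$. Their gradients are Lipschitz by Lemma 2.1(c). □

*Remark 1.* — One may take $\rho(r)=r^2/(5\log(e+1/r))$. Thus the loss of a logarithm with respect to strong convexity is already compatible with the absence of any nontrivial summand.

## 5. Application to Norms and Convex Bodies

The construction has a simpler version for norms. A summand $u$ of a norm is affine on each ray from the origin, so $u-u(0)$ is sublinear. In finite dimensions, a norm is therefore indecomposable exactly when its dual ball is indecomposable for Minkowski addition.

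We use the following standard facts ([6, Section IV.5], [9, Section 1.e]), in which $1<p\le2$ and $p'$ is the conjugate exponent.

- A norm has modulus of smoothness of power type $p$ if and only if its derivative is $(p-1)$-Hölder on the unit sphere. The derivative of its square is then $(p-1)$-Hölder on bounded sets.
- A norm has modulus of convexity of power type $p'$ if and only if its square is $cr^{p'}$-convex on the unit ball for some $c>0$.
- Each of these two properties of a norm is equivalent to the other property for the dual norm, and each implies reflexivity.

THEOREM 5.1. — *Let $X$ be a Banach space with $\dim X\ge3$. Every equivalent norm on $X$ is a limit in $\mathcal C$ of indecomposable equivalent norms. If the given norm has modulus of smoothness of power type $p\in\,]1,2]$, or modulus of convexity of power type $q\in\,]2,\infty[$, or both, the approximating norms can be chosen with the same properties.*

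*Proof.* — Denote the given norm by $|\cdot|$. We may assume that it is Gateaux differentiable at some point. This is automatic when $X$ is reflexive. Otherwise, replace the norm by $\max(|\cdot|,(1+\delta)|\langle\cdot,y\rangle|)$ with $|y|=1$ and $\delta>0$ small; this norm is linear on an open set.

Take for $e_1$ a small positive multiple of such a point. Build $\psi$ from $\omega(s)=s^{q'}$ if $q$ is given, and from $\omega(s)=s^{3/2}$ otherwise. For $\varepsilon\in\,]0,1/2[$ put

$$G=\tfrac12|\cdot|^2+\varepsilon\psi,\qquad K=\{y\in Y:G(y)\le\tfrac12\},\qquad N(x)=\max_{y\in K}\langle x,y\rangle.$$

The set $K$ is convex, symmetric and weak\* compact, and it lies between the balls of radii $1-2\varepsilon$ and $1$. So $N$ is an equivalent norm, and $N\to|\cdot|$ as $\varepsilon\to0$.

Let $x\ne0$ and $y\in\partial N(x)$. Then $G(y)=1/2$, and the Lagrange multiplier rule gives $\tau>0$ with $x/\tau\in\partial G(y)$. As $\psi$ is differentiable, $x/\tau-\varepsilon\psi'(y)$ is a subgradient of $\frac12|\cdot|^2$ at $y$. So (4.2) holds, and its left side is nonpositive for $y'\in K$. If $\langle e_i,y\rangle=c\in\mathbb Q$, we deduce from (4.1) that

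$$N(x+se_i)\le N(x)+cs+(\tau\varepsilon\beta_c\zeta)^*(|s|).$$

Hence $N$ is $\mathbb Q$-terraced on each line directed by $e_i$ which avoids $0$. By Proposition 3.3, every summand of $N$ has the form $\lambda N+\ell+w$, where $w$ vanishes on $E$ and is invariant under $E$. Here $w$ is also positively homogeneous.

We next find a point of $E$ at which $N$ is Gateaux differentiable. Choose a positive multiple $x_1$ of $e_1$ such that the unique subgradient $y_0$ of $\frac12|\cdot|^2$ at $x_1$ satisfies $G(y_0)=1/2$. Put $x_0=x_1+\varepsilon\psi'(y_0)\in E$. Then $G(y)-G(y_0)>\langle x_0,y-y_0\rangle$ for $y\ne y_0$, so $\partial N(x_0)=\{y_0\}$.

It follows that $w$ is Gateaux differentiable at $x_0$. For $t>0$ we have $w(x)=t^{-1}(w(x_0+tx)-w(x_0))$. Letting $t\to0$ shows that $w$ is linear. Thus $N$ is indecomposable.

It remains to examine the dual norm $M$ of $N$, whose unit ball is $K$. If $p$ is given, then $G$ is $cr^{p'}$-convex on $K$ for some $c>0$. As $G$ is Lipschitz on bounded sets, $K$ contains the ball of centre $(y+z)/2$ and radius $c'|y-z|^{p'}$ for all $y,z\in K$, with a fixed $c'>0$. So $M$ has convexity of power type $p'$.

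If $q$ is given, then $G'$ is $(q'-1)$-Hölder on $K$. On the boundary of $K$ we have $M'(y)=G'(y)/\langle G'(y),y\rangle$, and the denominator is at least $G(y)=1/2$. So $M$ has smoothness of power type $q'$. Duality completes the proof. □

COROLLARY 5.2. — *Let $n\ge3$ and $\nu\in\,]0,1[$. Let $(r_k)_{k\ge1}$ enumerate the rationals of $[0,2]$, and put*

$$\chi(t)=\sum_{k\ge1}2^{-k}\big(|t-r_k|^{1+\nu}+|t+r_k|^{1+\nu}-2r_k^{1+\nu}\big).$$

*Then*

$$K=\Big\{y\in\mathbb R^n:\ \sum_{j=1}^ny_j^2+\chi(y_1)+\chi(y_2)+\chi(y_1+y_2)\le1\Big\}$$

*is a symmetric strictly convex body with boundary of class $C^{1,\nu}$, and $K$ is indecomposable for Minkowski addition.*

*Proof.* — The defining function is even, strongly convex, locally of class $C^{1,\nu}$, and vanishes at $0$. This gives the first assertions.

Let $e_1,e_2$ be the first two coordinate vectors and $e_3=e_1+e_2$; their lengths play no role in Proposition 3.3. Since $\chi\ge0$, we have $|\langle e_i,y\rangle|\le2$ on $K$. At $c=\pm r_k$ the excess function of $\chi$ is at least $2^{-k}|t-c|^{1+\nu}$. With this estimate in place of (4.1), the preceding proof shows that the support function of $K$ is indecomposable. The required differentiability at a point of $E$ follows here from the strict convexity of $K$. □

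## 6. Recapitulation and Discussion

In the table, $\dim X\ge2$, all functions belong to $\mathcal C$, and $\rho$ and $\sigma$ are regular.

| Space | Class | Indecomposable members | Reference |
|---|---|---|---|
| Banach | $\rho$-convex, $\rho=o(r^2)$ | most | Theorem 4.2 |
| Banach | strongly convex | none | Proposition 2.2(a) |
| Banach | $\sigma$-smooth | most | Theorem 4.3 |
| Hilbert | $\rho$-convex and $\sigma$-smooth, with $\rho=o(r^2)$ and $\rho\le ar^2/2<br^2/2\le\sigma$ | most | Theorem 4.4 |
| Hilbert | uniformly convex, $C^2$ on some open set | none | Proposition 2.2(b) |
| Banach, $\dim X\ge3$ | equivalent norms | a dense set | Theorem 5.1 |

The two sides of the duality of [2] behave differently here because conjugation turns sums into infimal convolutions. We create flat points of $f$ by giving $f^*$ infinite curvature at suitable places. This can only improve the convexity of $f^*$, so the smoothness of $f$ is preserved. It is compatible with a prescribed modulus of smoothness of $f^*$ only when that modulus is larger than quadratic at $0$, which is the condition $\rho=o(r^2)$.

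Two cases are not treated. The first is the limiting case $a=b$ of Theorem 4.4. The second is the exponent $q=2$ in Theorem 5.1 for infinite-dimensional spaces, where Proposition 2.2(a) does not apply because a norm is never strongly convex as a function.
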